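# Sharp Tolerance Thresholds for the Mixed Integer Computation of the Maximum Rank Correlation Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shin and Todorov compute the maximum rank correlation (MRC) estimator by a mixed integer program in which a tolerance $\varepsilon$ stands in for a strict inequality. We determine how large $\varepsilon$ can be when this program is solved in exact arithmetic. Suppose that the number $m$ of free coefficients is fixed, the regressors are continuous and satisfy smoothness and tail conditions, and the objective has its usual quadratic expansion. Then the solution is first-order equivalent to the MRC estimator if and only if $\kappa_0n^2\varepsilon-\frac{3m}{2}\ln n\to-\infty$, where $\kappa_0$ is an explicit constant. We derive the limit law at this threshold and locate two further thresholds, for inconsistency and for infeasibility. For best subset rank prediction with superpolynomially many independent Gaussian regressors, we show that a large tolerance forces irrelevant regressors into the solution, and we find the sharp threshold at which the prediction bound fails. For binary outcomes, under one more smoothness condition, a one-sided program keeps the usual limit law for every $\varepsilon=o(n^{-1/2})$.

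## 1 Introduction

This paper finds the numerical precision that the mixed integer programming (MIP) approach to the MRC estimator requires. In the generalized regression model $y_i=D\circ F(x_i'\beta,\epsilon_i)$ of Han (1987), the estimator maximizes the number of concordant pairs,
$$
\sum_{i\ne j}1\{y_i>y_j\}\,1\{x_{ij}'\beta>0\},\qquad x_{ij}:=x_i-x_j .
$$
Sherman (1993) showed that it is asymptotically normal at the rate $\sqrt n$. Shin and Todorov (2021), henceforth ST, replace each indicator $1\{x_{ij}'\beta>0\}$ by a binary variable $d_{ij}$ and obtain an equivalent program with strict inequalities. To implement it they impose
$$
(d_{ij}-1)M_{ij}+\varepsilon\ \le\ x_{ij}'\beta\ \le\ d_{ij}M_{ij},\qquad d_{ij}\in\{0,1\},\tag{1.1}
$$
where $M_{ij}\ge\max_\beta|x_{ij}'\beta|+\varepsilon$ and $\varepsilon$ is an "effective zero" such as $10^{-6}$.

Their equivalence argument does not extend to this last step. Neither value of $d_{ij}$ satisfies (1.1) when $0<x_{ij}'\beta<\varepsilon$, so each pair removes a thin slab from the parameter space. The number of slabs is of order $n^2$. Once $n^2\varepsilon$ is large, the program can only search the small holes that the slabs leave uncovered.

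We make two contributions. The first concerns a fixed number $m$ of free coefficients, with continuous regressors and the regularity conditions of Section 2. We show that the holes converge locally to a Poisson process that is independent of the score. It follows that the rate $\sqrt n$ is lost at $\kappa_0n^2\varepsilon=\frac{3m}2\ln n$, and consistency at $\kappa_0n^2\varepsilon=2m\ln n$. For binary outcomes we also compute the expected loss in the optimal value, and we show that a one-sided version of (1.1) allows a much larger $\varepsilon$.

The second concerns best subset rank prediction in a Gaussian design with $p$ regressors, where $p$ grows faster than any power of $n$. To first order, a feasible $\beta$ must contain at least $n^2\varepsilon/(2\sqrt\pi\|\beta\|\ln p)$ irrelevant regressors, and this number suffices. We thereby obtain the sharp range of $\varepsilon$ in which the implemented program retains the prediction rate proved by ST.

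The related work comes from optimization and from geometric probability. MIP formulations of discontinuous estimators were developed by Florios and Skouras (2008) and Chen and Lee (2018). Rudin and Wang (2018) give MIPs for rank statistics that also use a small margin, and we do not claim the one-sided formulation as new. Zhou and Skiena (2023) solve the binary problem by geometric enumeration. The program of ST continues to be recommended as an exact method, for example by Xiong, Talluri and Wang (2026). We know of no earlier result on its sampling distribution as a function of the tolerance. The principle that logarithmically many bits suffice for a randomly perturbed discrete problem appears in Beier and Vöcking (2006), and Theorem 3(i) below is a result of that kind.

At a single $\beta$, the Poisson approximation for close pairs is due to Silverman and Brown (1978). Miles (1964), Hall (1985) and Janson (1986) study the holes left by independently placed strips and sets. We borrow from this literature the device of counting holes by their extreme vertices. Our slabs are dependent, because they are generated by the same $n$ observations that also generate the objective.

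Section 2 treats the fixed-dimensional estimator and Section 3 treats best subset prediction. Section 4 evaluates the thresholds in the simulation designs of ST, and Section 5 concludes. The appendices contain the proofs.

## 2 Computation with an Effective Zero

In this section we describe the feasible set of the program and derive the behavior of its solution.

The observations $w_i=(y_i,x_i)$ are i.i.d. Write $x_i=(v_i,z_i')'$ with $v_i$ scalar, and normalize $\beta=(1,\theta')'$ with $\theta\in\Theta:=[-B,B]^m$. A double subscript on $x$, $v$ or $z$ denotes a pairwise difference. Put
$$
u_{ij}(\theta):=v_{ij}+z_{ij}'\theta,\qquad Q_n(\theta):=\sum_{i\ne j}1\{y_i>y_j\}1\{u_{ij}(\theta)>0\},\qquad \Gamma(\theta):=\frac{EQ_n(\theta)}{n(n-1)} .
$$

ST state the program for all ordered pairs and note that tied pairs can be dropped. We cover these versions together. Let $\chi_{ij}$ be one of $1$, $1\{y_i\ne y_j\}$ and $1\{y_i>y_j\}$, and impose (1.1) on the *retained* pairs, those with $\chi_{ij}=1$. The program then maximizes $Q_n$ over
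$$
\mathcal F_n:=\{\theta\in\Theta:\ u_{ij}(\theta)\notin(0,\varepsilon)\text{ for every retained pair}\}.
$$
This set shrinks as $\varepsilon$ increases. We let $\varepsilon>0$ depend on $n$. Let $\tilde\theta$ be any solution of the program, and let $\hat\theta$ be any maximizer of $Q_n$ over $\Theta$.

**Example 1.** Let $v\sim N(0,1)$, let $z$ be an independent fair dummy, and retain all pairs. One pair with $z_i=z_j$ and $0<|v_{ij}|<\varepsilon$ excludes every $\theta$. The expected number of such pairs is close to $n(n-1)\varepsilon/(4\sqrt\pi)$. For $\varepsilon=10^{-6}$, Lemma A.1 shows that the program is infeasible with probability above $0.07$ when $n=753$, and above $0.97$ when $n=5000$.

With continuous regressors the program can avoid any given slab by moving $\theta$. We now study that case.

Let $g_{12}$ be the density of $v_{12}$ given $(y_1,z_1,y_2,z_2)$, and put $\omega_{12}(\theta):=\chi_{12}\,g_{12}(-z_{12}'\theta)$. Define
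$$
\kappa(\theta):=E\,\omega_{12}(\theta),\qquad
\nu(\theta):=\frac1{m!}E\Big[\,|\det(z_{12},z_{34},\dots,z_{2m-1,2m})|\prod_{l=1}^m\omega_{2l-1,2l}(\theta)\Big].
$$
To first order, $n^2\varepsilon\kappa(\theta)$ is the expected number of slabs that cover $\theta$.

**Assumption 1.**

1. Given $(y,z)$, the variable $v$ has a density $f(\cdot\mid y,z)$ that is bounded and Lipschitz, uniformly in $(y,z)$.
2. $E\exp(c\|z\|^2)<\infty$ for some $c>0$, and $z'a$ has a density that is bounded uniformly over unit vectors $a$.
3. $\kappa>0$ on $\Theta$.

**Assumption 2.** The function $\Gamma$ has a unique maximizer $\theta_0$, which is interior to $\Theta$. There are a positive definite matrix $V$ and a mean zero, square integrable function $\psi$ such that, with $Z_n:=n^{-1/2}\sum_i\psi(w_i)$,
$$
\frac{Q_n(\theta_0+h)-Q_n(\theta_0)}{n(n-1)}=-\frac12h'Vh+\frac{h'VZ_n}{\sqrt n}+o_p\Big(\|h\|^2+\frac1n\Big)
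$$
uniformly over shrinking neighborhoods of $h=0$.

Assumption 2 is the expansion that Sherman (1993) proves under his regularity conditions. It gives $\sqrt n(\hat\theta-\theta_0)\Rightarrow Z\sim N(0,E\psi\psi')$. Assumption 1 implies that $\kappa$ and $\Gamma$ are continuous and that $\nu>0$.

Write $\kappa_0:=\kappa(\theta_0)$, $\nu_0:=\nu(\theta_0)$ and $\|h\|_V:=(h'Vh)^{1/2}$. The scale of the distance between holes near $\theta_0$ will be
$$
\ell_n:=n^{-2}\exp(\kappa_0n^2\varepsilon/m).
$$
Let $\xi$ be independent of $Z$, with density
$$
t\mapsto\nu_0\exp\big(-\nu_0\operatorname{vol}\{h:\|h\|_V\le\|t\|_V\}\big),\qquad t\in\mathbb R^m. \tag{2.1}
$$
Every convergence statement about $\tilde\theta$ includes the claim that the program is feasible with probability tending to one.

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(i) We have $\sqrt n(\tilde\theta-\hat\theta)=o_p(1)$ if and only if $\sqrt n\ell_n\to0$. We have $\sqrt n(\tilde\theta-\theta_0)=O_p(1)$ if and only if $\sqrt n\ell_n=O(1)$.*

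*(ii) If $\sqrt n\ell_n\to\gamma\in(0,\infty)$, then $\sqrt n(\tilde\theta-\theta_0)\Rightarrow Z+\gamma\xi$.*

*(iii) If $\sqrt n\ell_n\to\infty$ and $\kappa_0n^2\varepsilon/\ln n$ converges to a limit below $2m$, then $(\tilde\theta-\theta_0)/\ell_n\Rightarrow\xi$.*

Since $m\ln(\sqrt n\ell_n)=\kappa_0n^2\varepsilon-\frac{3m}2\ln n$, part (i) is the criterion stated in the abstract. For $m=1$ the extra term $\xi$ has a Laplace distribution. For $m=2$ it is normal, so in case (ii) the solution is asymptotically normal with a larger variance than the usual formula gives. By part (iii), every rate $n^{-a}$ with $0<a<1/2$ occurs while $\varepsilon$ changes by a factor of less than $4/3$.

The next theorem describes the feasible set on the scale of the whole parameter space.

**Theorem 2.** *Let Assumption 1 hold and let $n^2\varepsilon/\ln n\to\lambda\in[0,\infty]$. Each of the following holds with probability tending to one.*

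*(i) A given compact subset of $\{\theta\in\Theta:\lambda\kappa(\theta)>2m\}$ contains no feasible point.*

*(ii) A given open set that meets $\{\theta\in\Theta:\lambda\kappa(\theta)<2m\}$ contains a feasible point.*

Thus the program is asymptotically feasible if $\lambda\min_\Theta\kappa<2m$, and asymptotically infeasible if $\lambda\min_\Theta\kappa>2m$. When $\lambda\min_\Theta\kappa<2m<\lambda\kappa_0$, it has a global solution that stays bounded away from $\theta_0$. A zero MIP gap gives no warning of this, because the gap is measured relative to $\mathcal F_n$.

We close the section with the consequences for implementation. The right-hand inequality in (1.1) is not needed when only pairs with $y_i>y_j$ are retained. Deleting it gives the *one-sided program*, which is always feasible and has optimal value
$$
\Psi_n(\varepsilon):=\max_{\theta\in\Theta}\sum_{i\ne j}1\{y_i>y_j\}1\{u_{ij}(\theta)\ge\varepsilon\}.
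$$

**Theorem 3.** *Let $y\in\{0,1\}$ and $\chi_{ij}=1\{y_i>y_j\}$. Suppose that, for some constant $J$,*
$$
\int\frac{f(v+t\mid1,z)^2}{f(v\mid1,z)}\,dv\le\exp(Jt^2)\quad\text{for all }t\text{ and }z. \tag{2.2}
$$

*(i) For every $n$, $m$ and $\varepsilon$, and with any compact set in place of $\Theta$,*
$$
E\big[\max Q_n-\Psi_n(\varepsilon)\big]\le\tfrac12\sqrt J\,n^2\varepsilon .
$$
*With probability at least $1-\frac12\sqrt Jn^2\varepsilon$, both programs are feasible and all their solutions maximize $Q_n$.*

*(ii) If Assumptions 1 and 2 hold and $\varepsilon=O(n^{-1/2})$, then*
$$
E\big[\max Q_n-\Psi_n(\varepsilon)\big]=(\kappa_0+o(1))\,n^2\varepsilon .
$$

*(iii) If Assumptions 1 and 2 hold and $\varepsilon=o(n^{-1/2})$, then any solution $\check\theta$ of the one-sided program satisfies $\sqrt n(\check\theta-\theta_0)\Rightarrow Z$.*

Any formulation that credits a pair only when $u_{ij}\ge\varepsilon$ has optimal value at most $\Psi_n(\varepsilon)$. By part (ii), no such formulation has a vanishing expected shortfall unless $n^2\varepsilon\to0$. For inference, however, the choice of formulation matters. Deleting one inequality extends the admissible tolerance from order $n^{-2}\ln n$ to $o(n^{-1/2})$.

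## 3 Best Subset Rank Prediction

In this section we let the number of regressors grow. The program can then also avoid the slabs by changing the selected subset.

Let $z\in\mathbb R^p$ and $\Theta_s:=\{\theta\in[-B,B]^p:\|\theta\|_0\le s\}$. The criterion of ST is
$$
S_n(\theta):=\frac2{n(n-1)}\sum_{i<j}1\big\{1\{y_i>y_j\}=1\{u_{ij}(\theta)>0\}\big\},\qquad S(\theta):=ES_n(\theta).
$$
Let $S_s^*$ be the supremum of $S$ over $s$-sparse vectors. Their Theorem 1 bounds the regret $S_s^*-S$ of an exact maximizer by a multiple of $\sqrt{s\ln(p\vee n)/n}$.

We study their best subset program with its strict inequalities implemented as in (1.1), for all $i\ne j$. Its solution $\tilde\theta$ maximizes $S_n$ over those $\theta\in\Theta_s$ for which no $u_{ij}(\theta)$ lies in $(0,\varepsilon)$.

**Assumption 3.**

1. $y=D(x'\beta_0+\sigma\zeta)$, where $x\sim N(0,I_{p+1})$ and $\zeta\sim N(0,1)$ are independent, $\sigma>0$, and $D$ is nondecreasing and not constant.
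2. $\beta_0=(1,\theta_0')'$, where $\theta_0$ has $s_0$ nonzero entries, all in $(-B,B)$. These entries, $B$, $\sigma$ and $D$ do not depend on $n$.
3. $s>s_0$, $\ln p/\ln n\to\infty$ and $s\ln p=o(n)$.

Call a regressor *irrelevant* if its coefficient in $\theta_0$ is zero. Let $q(\theta)$ be the number of irrelevant regressors that $\theta$ uses, and put
$$
\Lambda_n:=\frac{n^2\varepsilon}{2\sqrt\pi\,\ln p}.
$$

**Theorem 4.** *Let Assumption 3 hold and fix $\delta\in(0,1)$.*

*(i) With probability tending to one, every feasible $\theta$ satisfies*
$$
(1+\delta)\,q(\theta)+\delta\ \ge\ \Lambda_n/\|\beta\| .
$$

*(ii) If $\Lambda_n\le(1-\delta)(s-s_0)\|\beta_0\|$, then $S_s^*-S(\tilde\theta)=O_p\big(\sqrt{s\ln p/n}\big)$.*

*(iii) If $\Lambda_n\ge(1+\delta)(s-s_0)\|\beta_0\|$, there is a constant $c>0$ such that, with probability tending to one, every feasible $\theta$ has $S_s^*-S(\theta)\ge c$.*

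*(iv) The probability that the program is feasible tends to one if $\Lambda_n\le(1-\delta)s\sqrt{1+sB^2}$, and to zero if $\Lambda_n\ge(1+\delta)s\sqrt{1+sB^2}$.*

A vector near $\beta_0$ is feasible with probability roughly $p^{-\Lambda_n/\|\beta_0\|}$, and each spare place in the subset offers about $p$ choices. The tolerance therefore uses up $\Lambda_n/\|\beta_0\|$ places. While that many are spare, the program can fill them with irrelevant regressors whose coefficients are tiny, and the rate of ST is preserved. Beyond that point it must drop a relevant regressor or inflate $\|\beta\|$, and the regret no longer vanishes.

## 4 Illustration in the Gaussian Designs

In this section we evaluate the constants for the binary and censored designs of ST with two regressors. There $x\sim N(0,I_2)$, $\theta_0=1$, $\sigma=0.25$ and $B=10$.

Given $(y,z)$, the variable $v$ is a location mixture of normals with variance $\sigma^2/(1+\sigma^2)=1/17$. Its density thus has bounded derivatives of every order. This gives Assumption 1 and Sherman's smoothness conditions, and Lemma C.1 gives identification and nonzero curvature. In the binary design, (2.2) holds with $J=17$ by convexity of the chi-square divergence.

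Suppose that all pairs are retained. Then $\kappa(\theta)=1/(2\sqrt{\pi(1+\theta^2)})$ and $\nu_0=1/(2\pi)$, so $\xi$ has density $(2\pi)^{-1}\exp(-|t|/\pi)$. Theorems 1 and 2 give the following regimes.

| $\lambda=\lim n^2\varepsilon/\ln n$ | Behavior of the solution |
|---|---|
| below $3\sqrt{2\pi}$ | first-order equivalent to the MRC estimator |
| between $3\sqrt{2\pi}$ and $4\sqrt{2\pi}$ | error $n^{-2+\lambda/(2\sqrt{2\pi})+o(1)}$, with a Laplace limit |
| between $4\sqrt{2\pi}$ and $4\sqrt{101\pi}$ | converges to $\sqrt{\lambda^2/(16\pi)-1}$, which exceeds $\theta_0$ |
| above $4\sqrt{101\pi}$ | infeasible with probability tending to one |

The third row also uses Lemmas A.2 and C.1. The limiting feasible region is $\{\theta\in\Theta:1+\theta^2\ge\lambda^2/(16\pi)\}$, and the solution converges to its point of smallest angle to $\beta_0$.

For $\varepsilon=10^{-6}$, the three threshold equations are solved at about $n=8{,}200$, $9{,}600$ and $27{,}000$. These values come from the asymptotic formulas, and they are far above the sample sizes that ST use. At their sample sizes Theorem 3(i) is informative. In the binary design with $n=100$ and $\chi_{ij}=1\{y_i>y_j\}$, the program returns an exact MRC estimate with probability at least $0.979$, whatever the number of regressors.

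## 5 Conclusion

We have found sharp limits on the effective zero in the MIP formulation of the MRC estimator. In regular fixed-dimensional models with continuous regressors, the critical order is $n^{-2}\ln n$. In the Gaussian best subset problem of Section 3, it is $n^{-2}(s-s_0)\ln p$. For binary outcomes, the one-sided program preserves the usual limit law at much larger tolerances.

The results concern exact arithmetic and do not model the feasibility and integrality tolerances of a particular solver. We leave open the question of consistency at the boundary $\lambda\kappa_0=2m$, and the extension of Theorem 3 to continuous outcomes.

## Appendix A: Proofs of Theorems 1 and 2

We begin with three lemmas. The positive constants $c$ and $C$ do not depend on $n$ and may change from line to line.

**Lemma A.1.** *Let $w_1,\dots,w_n$ be independent. For each unordered pair, let $A_{ij}$ be an event determined by $(w_i,w_j)$, and put $\mu:=\sum_{i<j}P(A_{ij})$. Suppose that $\sum_{j\ne i}P(A_{ij}\mid w_i)\le\eta\le1/8$ almost surely for every $i$. Then*
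$$
\exp\{-(1+12\eta)\mu\}\le P(\text{no }A_{ij}\text{ occurs})\le\exp\{-(1-2\eta)\mu\}.
$$

**Proof.** Write $e\sim e'$ for distinct pairs that share an index. This defines a dependency graph. Suen's inequality (Janson, 1998, Theorem 2) bounds the probability above by $\exp\{-\mu+\Delta\exp(2\delta^*)\}$. Here
$$
\Delta:=\tfrac12\sum_e\sum_{e'\sim e}P(A_e\cap A_{e'})\le\eta\mu,\qquad \delta^*:=\max_e\sum_{e'\sim e}P(A_{e'})\le2\eta .
$$
This gives the upper bound.

The local lemma (Alon and Spencer, 2016, Lemma 5.1.1) gives the lower bound $\prod_e(1-a_e)$ whenever $a_e\in[0,1)$ and $P(A_e)\le a_e\prod_{e'\sim e}(1-a_{e'})$. The choice $a_e=(1+8\eta)P(A_e)\le2\eta$ is admissible, since $(1+8\eta)\{1-2\eta(1+8\eta)\}\ge1$. Finally, $1-a_e\ge\exp\{-(1+2\eta)a_e\}$ and $(1+8\eta)(1+2\eta)\le1+12\eta$. $\square$

**Lemma A.2.** *For fixed $m$, $\sup_\Theta|Q_n/(n(n-1))-\Gamma|=o_p(1)$. In the setting of Section 3, $E\sup_{\Theta_s}|S_n-S|\le C\sqrt{s\ln(p\vee n)/n}$.*

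**Proof.** The unordered pairs can be partitioned into matchings of size $\lfloor n/2\rfloor$. Each criterion is therefore an average of means of $\lfloor n/2\rfloor$ bounded i.i.d. terms. On one matching, the signs of the $u_{ij}(\theta)$ take at most $n^{Cm}$ patterns in the first case and $p^sn^{Cs}$ in the second. Symmetrization and the maximal inequality for finitely many sub-Gaussian variables give the bounds. $\square$

**Lemma A.3.** *Let Assumption 1 hold and let $\theta_*$ be interior to $\Theta$. Put $\mu_n:=n^2\varepsilon\kappa(\theta_*)$ and $\ell:=n^{-2}\exp(\mu_n/m)$. Suppose that $\mu_n/\ln n$ converges to a limit in $(m,2m)$. Then there are finite random sets $\Xi_n\subset\mathcal F_n$ with the following properties.*

*(a) The point process $(\Xi_n-\theta_*)/\ell$ converges in distribution to a Poisson process $\Pi$ on $\mathbb R^m$ with constant intensity $\nu(\theta_*)$. For any mean zero, square integrable $\psi$, it converges jointly with $n^{-1/2}\sum_i\psi(w_i)$, and the two limits are independent.*

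*(b) For each $C_1$, with probability tending to one, every point of $\mathcal F_n$ within $C_1\ell$ of $\theta_*$ is within $(\ln n)^2/n=o(\ell)$ of $\Xi_n$.*

**Proof.** The hypothesis gives
$$
n^2\varepsilon\asymp\ln n,\qquad n^{-1+c}\le\ell\le n^{-c},\qquad (n^2\ell)^m\exp(-\mu_n)=1. \tag{A.1}
$$
Let $\mathcal N$ be a ball around $\theta_*$ whose radius is an arbitrary fixed multiple of $\ell$. Put $b:=\varepsilon(\ln n)^2$, and choose $R=C\sqrt{\ln n}$ so that $P(\|z\|>R)\le n^{-2}$.

To obtain the independence in (a), we work under a tilted law. Fix a bounded, mean zero function $\phi$. Let $\tilde P$ have density proportional to $\exp\{\phi(w)/\sqrt n\}1\{\|z\|\le R\}$ with respect to $P$. This density equals $(1+O(n^{-1/2}))1\{\|z\|\le R\}$. In Steps 1 to 4 the sample is i.i.d. from $\tilde P$.

*Step 1: estimates for one pair.* Let $A(\theta)$ be the event that the unordered pair $\{1,2\}$ excludes $\theta$. It says that $u_{12}(\theta)\in(-\chi_{21}\varepsilon,\chi_{12}\varepsilon)\setminus\{0\}$. Uniformly over $\theta,\theta'\in\mathcal N$,
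$$
\tilde P(A(\theta)\mid w_1)\le C\varepsilon,\qquad\binom n2\tilde P(A(\theta))=\mu_n+o(1), \tag{A.2}
$$
$$
\tilde P(A(\theta)\cap A(\theta'))\le C\varepsilon^2/\|\theta-\theta'\|, \tag{A.3}
$$
$$
\tilde P(A(\theta')\setminus A(\theta))\ge c\,\varepsilon/R\quad\text{if }\|\theta-\theta'\|\ge\varepsilon/(2R). \tag{A.4}
$$

To verify these, first work under $P$ and condition on $(y_1,z_1,y_2,z_2)$. On $A(\theta)$, the density of $v_{12}$ differs from $g_{12}(-z_{12}'\theta_*)$ by at most $C\ell(1+\|z_{12}\|)$. Hence $P(A(\theta))=2\varepsilon\kappa(\theta_*)+O(\varepsilon\ell)$. Passing to $\tilde P$ changes the probability of any subset of $A(\theta)$ by $O(\varepsilon n^{-1/2})$. Together with the bound on $f$, this proves (A.2).

The intersection in (A.3) requires $|z_{12}'(\theta-\theta')|\le2\varepsilon$. This has probability at most $C\varepsilon/\|\theta-\theta'\|$, and the conditional probability of $A(\theta)$ is at most $C\varepsilon$.

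The probability in (A.4) is at least
$$
E\big[\omega_{12}(\theta_*)\min\{|z_{12}'(\theta-\theta')|,\varepsilon\}\big]-O(\varepsilon n^{-c}).
$$
By Assumption 1 there is a $t_0>0$ such that
$$
E\big[\omega_{12}(\theta_*)1\{|z_{12}'a|>t_0\}\big]\ge\kappa(\theta_*)/2\quad\text{for all unit vectors }a. \tag{A.5}
$$
This proves (A.4).

We also use a *forest bound*. Under $P$, given all $(y_i,z_i)$, the differences $v_e$ along the edges of a forest of bounded size have a bounded joint density. This follows by conditioning on one root in each tree.

*Step 2: vertices.* A *cell* is a nonempty set of the form $\{\theta\in\Theta:\text{(1.1) holds for all retained pairs}\}$, for one fixed value of $(d_{ij})$. The cells are compact polytopes that partition $\mathcal F_n$. Two distinct cells lie on opposite sides of some slab, so their distance is at least $\varepsilon/(2R)$.

A *basis* is a set $T$ of $m$ ordered pairs whose underlying edges are distinct and form a forest. Let $\iota$ be the first unit vector of $\mathbb R^m$. The law of $z$ charges no affine hyperplane. Adding edges one leaf at a time thus shows that, almost surely, any $m$ of the vectors $\iota$ and $z_e$, $e\in T$, are linearly independent. Hence $\iota=\sum_{e\in T}\alpha_ez_e$ with every $\alpha_e\ne0$. Define $\theta_T$ by
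$$
u_e(\theta_T)=\varepsilon1\{\alpha_e>0\},\qquad e\in T .
$$
Call $T$ *alive* if its pairs are retained and $\theta_T\in\mathcal F_n$.

If $T$ is alive and $\theta$ lies in the same cell as $\theta_T$, then
$$
\iota'(\theta-\theta_T)=\sum_{e\in T}\alpha_e\{u_e(\theta)-u_e(\theta_T)\}
$$
is a sum of nonnegative terms. So $\theta_T$ is the unique minimizer of $\iota'\theta$ on its cell. Conversely, consider a cell in the interior of $\Theta$. At a minimizer of $\iota'\theta$, the vector $\iota$ is a positive combination of linearly independent inward normals of active constraints. These pairs form a forest, and by general position there are exactly $m$ of them. The cell therefore contains $\theta_T$ for an alive $T$.

Call a basis a *matching* if it involves $2m$ different observations. Distinct matchings $T$ and $T'$ almost surely give distinct points. Indeed, if $T'$ has an underlying edge $e$ that is not in $T$, then $T\cup\{e\}$ is a forest and $P(u_e(\theta_T)\in\{0,\varepsilon\})=0$. Otherwise $T'$ contains the reverse $\bar e$ of some $e\in T$. Then $u_e(\theta_T)+u_{\bar e}(\theta_{T'})=\varepsilon$, whereas $u_e+u_{\bar e}\equiv0$. It follows that
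$$
\|\theta_T-\theta_{T'}\|\ge\varepsilon/(2R)\quad\text{for distinct alive matchings.} \tag{A.6}
$$

Let $\Xi_n:=\{\theta_T:T\text{ is an alive matching}\}$. Let $K$ be a finite union of bounded boxes, and take $\mathcal N\supset\theta_*+\ell K$. The $r$th factorial moment of $|\Xi_n\cap(\theta_*+\ell K)|$ is the expected number of tuples $(T_1,\dots,T_r)$ of distinct alive matchings with points in $\theta_*+\ell K$. For a given tuple, let $I$ be the set of observations that it involves.

*Step 3: the main term.* Consider tuples of matchings on disjoint sets of observations, whose points are at mutual distances at least $b$. There are $(1+o(1))(n^{2m}/m!)^r$ ways to choose the indices. The change of variables $v_e=\varepsilon1\{\alpha_e>0\}-z_e'\theta$ and dominated convergence give
$$
\tilde P(T\text{ is retained},\ \theta_T\in\theta_*+\ell K)=\ell^m\{m!\,\nu(\theta_*)\operatorname{vol}K+o(1)\}. \tag{A.7}
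$$
These $r$ events are independent.

Two exceptional events must be removed from their intersection. The first is that a pair within $I$, other than the $mr$ matching edges, excludes some $\theta_{T_j}$. By the forest bound this has probability $O((R\ell)^{mr+1})$. The second is that an edge $e$ of one matching has $|u_e(\theta_{T_j})|\le\varepsilon+2Rb$ at the point of another matching. This has probability $O((R\ell)^{mr-1}Rb)$. Both bounds are $o(\ell^{mr})$. Outside these events the points are $b$-separated and no pair within $I$ excludes any of them.

Now condition on the observations in $I$. The pairs with exactly one index in $I$ require each remaining observation to avoid a set of probability $O(\varepsilon)$. All of them do so with probability $1-O(n\varepsilon)$. Given this event they are still i.i.d., and by the first bound in (A.2) the pair probabilities change by $O(\varepsilon^2)$.

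Apply Lemma A.1 to these observations and the events $\bigcup_jA(\theta_{T_j})$. Here $\eta=O(n\varepsilon)$, and $\mu=r\mu_n+o(1)$ by (A.2) and (A.3). Since $\eta\mu\to0$, all $r$ points are feasible with conditional probability $(1+o(1))\exp(-r\mu_n)$. By (A.1) and (A.7), the main term converges to $(\nu(\theta_*)\operatorname{vol}K)^r$.

*Step 4: the other tuples.* Fix one of the finitely many patterns in which $T_1,\dots,T_r$ can share observations. Choose $E_j\subset T_j$ successively so that $E_1\cup\dots\cup E_j$ is a spanning forest of $T_1\cup\dots\cup T_j$. Put $a_j:=|E_j|\le m$, and let $n_j$ be the number of observations that first appear in $T_j$. Each such observation lies on an edge of $E_j$, so $n_j\le2a_j$. The pattern has at most $\prod_jn^{n_j}$ realizations.

Call $j$ *near* if $\theta_{T_j}$ is at distance less than $b$ from an earlier point of the tuple, and *far* otherwise. Fix also the set of near indices. Given the $(y_i,z_i)$, the earlier points are functions of the $v_e$ with $e\in E_1\cup\dots\cup E_{j-1}$. A far $j$ confines each $v_e$, $e\in E_j$, to an interval of length $CR\ell$. A near $j$ confines it to at most $r$ intervals of length $CRb$. By the forest bound, the points are so placed with probability at most
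$$
C\prod_{j\text{ far}}(R\ell)^{a_j}\prod_{j\text{ near}}(Rb)^{a_j}.
$$

The far points are $b$-separated. Lemma A.1, applied to the observations outside $I$, therefore contributes a factor $(1+o(1))\exp(-\mu_n)$ for each of them.

If there is a near point, include one such point in this application of the lemma. It is at distance at least $b/2$ from every far point except possibly the closest. By (A.6), we may assume that it is at distance at least $\varepsilon/(2R)$ from the closest. By (A.3) and (A.4), it increases $\mu$ by at least $cn^2\varepsilon/R-Cn^2\varepsilon^2/b$. This gives an additional factor $\exp(-c\sqrt{\ln n})$.

By (A.1), the total factor from a far index is of order
$$
n^{n_j}(R\ell)^{a_j}\exp(-\mu_n)=R^{a_j}\,n^{n_j-2a_j}\,(n^2\ell)^{a_j-m}.
$$
This is at most $R^m$, and it is at most $R^m/n$ unless $n_j=2m$. The factor from a near index is at most $(n^2Rb)^{a_j}\le(\ln n)^{4m}$ for large $n$.

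Patterns with a near index thus contribute $O\big((\ln n)^{4mr}\exp(-c\sqrt{\ln n})\big)$. Patterns with only far indices and some $n_j<2m$ contribute $O(R^{mr}/n)$. Both bounds tend to zero. The same calculation with $r=1$ shows that, with probability tending to one, every alive basis with its point in $\mathcal N$ is a matching.

All factorial moments therefore converge to those of a Poisson variable with mean $\nu(\theta_*)\operatorname{vol}K$. For a simple limit process, convergence of the means and void probabilities on finite unions of boxes implies convergence in distribution (Kallenberg, 1973). Hence $(\Xi_n-\theta_*)/\ell\Rightarrow\Pi$ under $\tilde P$.

*Step 5: independence.* Return to $P$ and put $Y_n:=n^{-1/2}\sum_i\phi(w_i)$. Let $G\ge0$ be a bounded continuous functional of a point process. The event $\max_i\|z_i\|>R$ has probability at most $1/n$, and $E\exp(2Y_n)$ is bounded. Undoing the tilt gives
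$$
E\big[\exp(Y_n)\,G((\Xi_n-\theta_*)/\ell)\big]\to\exp(E\phi^2/2)\,EG(\Pi).
$$
This holds for every bounded, mean zero $\phi$. The continuity theorem for moment generating functions proves (a) for bounded $\psi$. The general case follows by approximating $\psi$ in $L^2$.

*Step 6: the cells are small.* Let $\theta,\theta'\in\mathcal N$ be at distance $\rho:=(\ln n)^2/n$. By (A.5), the event
$$
\big\{\chi_{12}=1,\ 1\{u_{12}(\theta)>0\}\ne1\{u_{12}(\theta')>0\}\big\}
$$
has probability $E[\omega_{12}(\theta_*)|z_{12}'(\theta-\theta')|]+O(\rho\ell)\ge c\rho$. These events form a VC class. With probability tending to one, $N$ independent draws hit every member of such a class that has probability at least $C\ln N/N$ (Haussler and Welzl, 1987).

Apply this to $\lfloor n/2\rfloor$ disjoint pairs. Then no cell contains two points of $\mathcal N$ at distance $\rho$. Take $\mathcal N$ to have radius $2C_1\ell$. By convexity, the cell of a feasible point within $C_1\ell$ of $\theta_*$ lies within $\rho$ of that point. By Steps 2 and 4 with $\phi=0$, this cell contains a point of $\Xi_n$. This proves (b). $\square$

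**Proof of Theorem 1.** Put $\bar\theta:=\theta_0+Z_n/\sqrt n$. Let $\Delta_n$ be the $\|\cdot\|_V$-distance from $\bar\theta$ to $\mathcal F_n$, with $\Delta_n=\infty$ if that set is empty.

Suppose that $\Delta_n=o_p(1)$. Then $\tilde\theta$ is consistent, by Lemma A.2 and the uniqueness of $\theta_0$. The expansion in Assumption 2 can be written as
$$
\frac{\|Z_n\|_V^2}{2n}-\frac12\|\theta-\bar\theta\|_V^2+o_p\Big(\|\theta-\bar\theta\|^2+\frac1n\Big).
$$
Comparing $\tilde\theta$ with the feasible point nearest to $\bar\theta$ gives
$$
\Delta_n\le\|\tilde\theta-\bar\theta\|_V\le(1+o_p(1))\Delta_n+o_p(n^{-1/2}). \tag{A.8}
$$
The first inequality holds whenever the program is feasible. The same argument with $\Theta$ in place of $\mathcal F_n$ gives $\hat\theta=\bar\theta+o_p(n^{-1/2})$.

In cases (ii) and (iii), Lemma A.3 applies at $\theta_*=\theta_0$. The vector $(\bar\theta-\theta_0)/\ell_n$ converges to $Z/\gamma$ in case (ii) and to zero in case (iii), and $Z$ is independent of $\Pi$. The point of $\Pi$ nearest to this limit is almost surely unique. By (A.8), Lemma A.3(b) and the continuous mapping theorem, $(\tilde\theta-\bar\theta)/\ell_n$ converges, jointly with $Z_n$, to the displacement to that nearest point. Since $\Pi$ is a stationary Poisson process, the displacement is independent of $Z$ and has density (2.1). This proves (ii) and (iii).

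For (i), fix $\gamma>0$ and let $\varepsilon_\gamma$ be the tolerance for which $\sqrt n\ell_n=\gamma$. At that tolerance, $\sqrt n\Delta_n\Rightarrow\gamma\|\xi\|_V$. Both $\Delta_n$ and $\ell_n$ are nondecreasing in $\varepsilon$, and $0<\|\xi\|_V<\infty$ almost surely. Compare $\varepsilon$ with $\varepsilon_\gamma$ along subsequences, for arbitrarily small and large $\gamma$. This shows that $\sqrt n\Delta_n=o_p(1)$ exactly when $\sqrt n\ell_n\to0$, and that $\sqrt n\Delta_n=O_p(1)$ exactly when $\sqrt n\ell_n=O(1)$. Part (i) now follows from (A.8). $\square$

**Proof of Theorem 2.** (i) By monotonicity in $\varepsilon$, we may assume that $\lambda<\infty$. Take $R$ as in Lemma A.3. The compact set has a net of radius $\varepsilon/(R\ln n)$ with at most $n^{2m+o(1)}$ points.

Suppose that $\max_i\|z_i\|\le R$ and that the set contains a feasible point. Then there is a net point $\theta$ at which no retained pair satisfies
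$$
2\varepsilon/\ln n<u_{ij}(\theta)<\varepsilon-2\varepsilon/\ln n .
$$
By Lemma A.1, this has probability at most $n^{-\lambda\kappa(\theta)+o(1)}$, uniformly in $\theta$. The minimum of $\lambda\kappa$ on the compact set exceeds $2m$, so the union bound tends to zero.

(ii) The open set contains an interior point $\theta_*$ with $\lambda\kappa(\theta_*)<2m$. Increasing $\varepsilon$ if necessary, we may assume that $\lambda\kappa(\theta_*)\in(m,2m)$. Lemma A.3 then gives a feasible point within $O_p(\ell)=o_p(1)$ of $\theta_*$. $\square$

## Appendix B: Proof of Theorem 3

The proof rests on one observation. For binary $y$, replacing every $v_i$ by $v_i-ty_i$ lowers $u_{ij}$ by exactly $t$ for every pair with $y_i>y_j$. Hence $\Psi_n(t)$ equals $\Psi_n(0)$ computed on the shifted sample. By (2.2), the likelihood ratio $L_t$ of the shifted sample satisfies
$$
EL_t=1,\qquad\operatorname{Var}L_t\le\exp(nJt^2)-1. \tag{B.1}
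$$

(i) Changing one observation changes $\Psi_n(0)$ by at most $n$. Its variance is therefore at most $n^3/4$ (Boucheron, Lugosi and Massart, 2013, Corollary 3.2). It follows that
$$
E\Psi_n(0)-E\Psi_n(t)=-\operatorname{Cov}(\Psi_n(0),L_t)\le\tfrac12n^{3/2}\{\exp(nJt^2)-1\}^{1/2}.
$$
A shifted law also satisfies (2.2). We may thus split $[0,\varepsilon]$ into steps of length $t$, add the bounds and let $t\to0$. This gives $E\Psi_n(0)-E\Psi_n(\varepsilon)\le\frac12\sqrt Jn^2\varepsilon$.

Since $\max Q_n=\lim_{t\downarrow0}\Psi_n(t)\le\Psi_n(0)$, the same bound shows that $\max Q_n=\Psi_n(0)$ almost surely. This proves the first claim.

The shortfall is a nonnegative integer, so Markov's inequality bounds the probability that it is positive. Suppose that it is zero. Then every solution of the one-sided program maximizes $Q_n$. Such a solution has no retained pair in $(0,\varepsilon)$, since otherwise $Q_n$ would exceed its maximum there. It therefore belongs to $\mathcal F_n$, and the two-sided program also attains $\max Q_n$.

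(ii) Put $X_n:=\max Q_n-Q_n(\theta_0)$. Assumption 2 gives $X_n=O_p(n)$. Changing one observation changes $X_n$ by at most $2n$, so $n^{-3/2}(X_n-EX_n)$ is uniformly sub-Gaussian by the bounded differences inequality. For an independent copy $X_n'$, the variable $n^{-3}(X_n-X_n')^2$ is thus uniformly integrable and tends to zero in probability. Hence $\operatorname{Var}X_n=o(n^3)$.

By (B.1), $\operatorname{Cov}(X_n,L_\varepsilon)=o(n^2\varepsilon)$. The remaining part of $-\operatorname{Cov}(\Psi_n(0),L_\varepsilon)$ is
$$
-\operatorname{Cov}(Q_n(\theta_0),L_\varepsilon)=n(n-1)\,P\big(y_1>y_2,\ 0<u_{12}(\theta_0)\le\varepsilon\big)=(\kappa_0+o(1))n^2\varepsilon .
$$

(iii) By the forest bound, almost surely there is no $\theta$ at which the pairs with $u_{ij}(\theta)=0$ contain a forest of $m+1$ edges. So at most $4m^2$ pairs are tied at any $\theta$. The objective with weak inequalities therefore also satisfies Assumption 2, and all its maximizers equal $\theta_0+Z_n/\sqrt n+o_p(n^{-1/2})$.

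The solutions of the one-sided program are these maximizers for the shifted sample. By (B.1), the total variation distance between the shifted and original samples tends to zero. The claim follows. $\square$

## Appendix C: Proof of Theorem 4

We first express the regret in terms of an angle, and then construct feasible points.

**Lemma C.1.** *Under parts 1 and 2 of Assumption 3, the regret $S(\theta_0)-S(\theta)=2\{\Gamma(\theta_0)-\Gamma(\theta)\}$ is a strictly increasing function of the angle $\varphi$ between $\beta$ and $\beta_0$. This function does not depend on $p$, and it has exact order $\varphi^2$ as $\varphi\to0$.*

**Proof.** The index has no ties almost surely. By symmetry,
$$
S(\theta)=2\Gamma(\theta)+\tfrac12P(y_1=y_2)=\tfrac12+\tfrac12E[\operatorname{sgn}(y_1-y_2)\operatorname{sgn}(x_{12}'\beta)].
$$
Put $t_i:=x_i'\beta_0$ and $h(t_1,t_2):=E[\operatorname{sgn}(y_1-y_2)\mid t_1,t_2]$. As a function of $t_1$, this is the Gaussian smoothing of a bounded, nondecreasing, nonconstant function. Thus $0<\partial h/\partial t_1\le C$, and $h$ vanishes on the diagonal.

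The regret is the expectation of $|h|$ over the pairs that $\beta$ and $\beta_0$ order differently. With $\Phi$ the standard normal distribution function, it equals
$$
E\Big[|h(t_1,t_2)|\,\Phi\Big(-\frac{|t_1-t_2|\cot\varphi}{\sqrt2\,\|\beta_0\|}\Big)\Big].
$$
This is strictly increasing in $\varphi$. Rescaling $t_1-t_2$ by $\tan\varphi$ and using dominated convergence gives the order $\varphi^2$. $\square$

**Lemma C.2.** *Let Assumption 3 hold. Let $\beta^\circ$ be $\beta_0$ or $(1,0,\dots,0)'$. Let the integer $q\in[1,s]$ and the number $t\ge n^{-1/4}$ be nonrandom, and put $\varsigma^2:=\|\beta^\circ\|^2+t^2$. Suppose that $\Lambda_n\le(1-\delta)q\varsigma$. Then, with probability tending to one, there are $q$ irrelevant regressors such that adding them to $\beta^\circ$, each with coefficient $t/\sqrt q$, gives a vector $\beta$ with $|x_{ij}'\beta|\ge\varepsilon$ for all $i\ne j$.*

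**Proof.** By monotonicity we may assume that $\Lambda_n=(1-\delta)q\varsigma$. Put
$$
\bar\mu:=\frac{n^2\varepsilon}{2\sqrt\pi\,\varsigma}=(1-\delta)\,q\ln p=o(n).
$$
Then $n\varepsilon/\varsigma\to0$. Since $\varsigma/t\le Cn^{1/4}$, we also have $\varepsilon/t\to0$.

Condition on the values $a_i:=x_i'\beta^\circ$. Let $\bar f$ be the average of the $N(a_i,t^2)$ densities. The empirical distribution function of the $a_i$ is uniformly within $O_p(n^{-1/2})$ of its mean. Integration by parts shows that $\bar f$ is uniformly within $O_p(n^{-1/2}/t)=o_p(1/\varsigma)$ of the $N(0,\varsigma^2)$ density. We may therefore restrict attention to values of $(a_i)$ for which
$$
\sup\bar f\le1/\varsigma,\qquad\int\bar f^2\le\frac{1+o(1)}{2\sqrt\pi\,\varsigma}.
$$

Let $W\sim N(0,I_n)$. Let $\mathcal A$ be the set of values of $W$ for which the numbers $a_i+tW_i$ are at mutual distances at least $\varepsilon$, and put $\pi_n:=P(W\in\mathcal A)$. Lemma A.1 applies with $\eta=2n\varepsilon/\varsigma\to0$. It gives
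$$
-\ln\pi_n=(1+o(1))\mu,\qquad\text{where}\quad\mu\le n^2\varepsilon\int\bar f^2\le(1+o(1))\bar\mu .
$$

Let $W^\varrho$ be a jointly Gaussian copy of $W$ with $\operatorname{Cov}(W,W^\varrho)=\varrho I_n$, and define
$$
H(\varrho):=\ln\frac{P(W\in\mathcal A,\ W^\varrho\in\mathcal A)}{\pi_n^2}.
$$
We claim that, for large $n$,
$$
H(\varrho)\le(1-\delta/3)\,\varrho\,q\ln p\qquad\text{for all }\varrho\in[0,1]. \tag{C.1}
$$

Put $\varrho_0:=1-\delta/2$. For $\varrho\ge\varrho_0$, the claim follows from $H(\varrho)\le-\ln\pi_n$.

At $\varrho=\varrho_0$ we have a stronger bound. Given that a pair is closer than $\varepsilon$ under $W$, it is closer than $\varepsilon$ under $W^{\varrho_0}$ with probability at most $C\varepsilon/t=o(1)$. The unions of these two events therefore have total probability $(2-o(1))\mu$. Lemma A.1, applied to the independent vectors $(W_i,W_i^{\varrho_0})$, gives $H(\varrho_0)=o(\bar\mu)$.

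For $\varrho<\varrho_0$, let $T_\tau$ be the Gaussian noise operator with correlation $\tau$. Then $\exp H(\varrho)=\|T_{\sqrt\varrho}(1_{\mathcal A}/\pi_n)\|_2^2\ge1$. Put $f_0:=T_{\sqrt{\varrho_0}}(1_{\mathcal A}/\pi_n)$ and $\tau^2:=\varrho/\varrho_0$. The hypercontractive inequality of Nelson (1973) states that $\|T_\tau f_0\|_2\le\|f_0\|_{1+\tau^2}$. Since $Ef_0=1$, Hölder's inequality gives $Ef_0^{1+\tau^2}\le(Ef_0^2)^{\tau^2}$. Hence
$$
H(\varrho)\le2(\varrho/\varrho_0)H(\varrho_0)=\varrho\cdot o(\bar\mu),
$$
which completes the proof of (C.1).

Now form $q$ disjoint groups of $N:=\lfloor(p-s_0)/q\rfloor$ irrelevant regressors. For large $n$ we have $N\ge p/n$. Choose one regressor from each group, add the chosen columns, and divide by $\sqrt q$. The result is a standard normal vector independent of $(a_i)$. Let $Y$ count the choices for which this vector lies in $\mathcal A$.

Two independent uniform choices agree in $K\sim\operatorname{Bin}(q,1/N)$ groups, and their vectors then have correlation $K/q$. By (C.1),
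$$
\frac{EY^2}{(EY)^2}=E\exp H(K/q)\le\Big(1+\frac{p^{1-\delta/3}}N\Big)^q\le\exp(n^2p^{-\delta/3})\to1 .
$$
Therefore $P(Y>0)\ge(EY)^2/EY^2\to1$. $\square$

**Proof of Theorem 4.** (i) For $0\le q\le s$, put
$$
\varepsilon_q:=2\sqrt\pi\,\{(1+\delta)q+\delta\}\,n^{-2}\ln p .
$$
Uniformly in $q$, we have $n\varepsilon_q\to0$ and $n^2\varepsilon_q\to\infty$. Suppose that a feasible $\theta$ with $q(\theta)=q$ violates the stated inequality. Then $\varepsilon/\|\beta\|>\varepsilon_q$, so no pair has $0<|x_{ij}'\beta|/\|\beta\|<\varepsilon_q$.

Consider the unit vectors supported on $v$, the $s_0$ relevant regressors and some $q$ irrelevant ones. Taking an $n^{-5}$-net on each support gives at most $p^q(3n^5)^{1+s_0+q}$ vectors. With probability tending to one, every entry of every $x_i$ is at most $n$ in absolute value. On that event, the violation implies that some net vector $\bar\beta$ has no pair with
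$$
n^{-3}<|x_{ij}'\bar\beta|<\varepsilon_q-n^{-3}.
$$
For a fixed $\bar\beta$ we have $x_{ij}'\bar\beta\sim N(0,2)$. Lemma A.1 bounds the probability of this event by $p^{-(1-o(1))\{(1+\delta)q+\delta\}}$. Since $\ln n=o(\ln p)$, the union bound is at most
$$
\sum_{q=0}^sp^{-(\delta-o(1))(q+1)}\to0 .
$$

(ii) Apply Lemma C.2 with $\beta^\circ=\beta_0$, $q=s-s_0$ and $t=n^{-1/4}$. It gives a feasible $\theta^\dagger\in\Theta_s$ whose angle to $\beta_0$ is $O(n^{-1/4})$. By Lemma C.1, $S_s^*=S(\theta_0)$ and $S_s^*-S(\theta^\dagger)=O(n^{-1/2})$. Since $S_n(\tilde\theta)\ge S_n(\theta^\dagger)$,
$$
S_s^*-S(\tilde\theta)\le O(n^{-1/2})+2\sup_{\Theta_s}|S_n-S| .
$$
Lemma A.2 completes the proof.

(iii) Choose $\delta'>0$ with $(1+\delta')(1+2\delta')<1+\delta$. The first coordinates of $\beta$ and $\beta_0$ both equal one. So there is an angle $\varphi_0>0$, not depending on $p$, below which $\theta$ uses every relevant regressor and $\|\beta\|\le(1+\delta')\|\beta_0\|$. Such a $\theta\in\Theta_s$ has $q(\theta)\le s-s_0$. If it were feasible, part (i) with $\delta'$ would give
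$$
\Lambda_n\le(1+\delta')(1+2\delta')(s-s_0)\|\beta_0\|,
$$
contrary to the hypothesis. Thus, with probability tending to one, every feasible vector has angle at least $\varphi_0$. Lemma C.1 gives the claim.

(iv) For feasibility, apply Lemma C.2 with $\beta^\circ=(1,0,\dots,0)'$, $q=s$ and $t=B\sqrt s$. For infeasibility, apply part (i) with $\delta/3$ in place of $\delta$, and note that $q(\theta)\le s$ and $\|\beta\|\le\sqrt{1+sB^2}$ on $\Theta_s$. $\square$
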